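# Estimation of the fractional differencing coefficient when the short memory sits at unknown lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broadband estimators of the fractional differencing coefficient $d$ presume that the short-memory part of the log-spectrum is well approximated by the *first* terms of its Fourier series. We ask what happens if it is only well approximated by its *largest* terms, as with seasonal effects or echoes at unknown lags. The process is Gaussian, and the Fourier coefficients are bounded in $\ell^1$ and negligible beyond lag $n^{1-\epsilon}$, where $n$ is the sample size. To each bound on the error of best $p$-term approximation we attach an explicit rate, and we prove that it is the order of the minimax mean square error whenever it does not exceed $n^{-\epsilon}$. For $s$ non-zero coefficients, $5\le s\le n^{(1-\epsilon)/2}$, the rate is $s^2/(n\log^3 s)$. For coefficients that decay geometrically after rearrangement, it is $\log^2 n/\{n(\log\log n)^3\}$. A single estimator attains all these rates, with no loss for adaptation. The restriction on the lags cannot simply be dropped: without it, $n$ times the minimax risk for $s$ coefficients is asymptotically at least $c\exp(cs^{1/3})$.

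*Keywords:* cepstrum; fractional differencing; Gaussian processes; minimax and adaptive estimation; sparsity

## 1. Introduction

Consider observations $X_1,\dots,X_n$ of a zero-mean stationary Gaussian process with spectral density

$$f(x)=|1-e^{ix}|^{-2d}\exp\Big\{\theta_0+2\sum_{j\ge1}\theta_j\cos(jx)\Big\},\qquad x\in[-\pi,\pi],\tag{1.1}$$

where $|d|<\frac12$ and $\sum_j|\theta_j|<\infty$. The Fourier coefficients of $\log f$, which form the *cepstrum*, are

$$c_j=d/j+\theta_j,\qquad j\ge1.\tag{1.2}$$

To estimate the memory parameter $d$ is to separate these two terms, and this requires a restriction on $\theta$.

Local methods restrict the behaviour of the short-memory factor near frequency zero; see Giraitis *et al.* (1997), Andrews and Sun (2004) and Soulier (2009) for their optimal rates. The fractional exponential (FEXP) method fits $d,\theta_0,\dots,\theta_p$ over all frequencies and neglects the other coefficients (Beran 1993; Moulines and Soulier 1999; Hurvich and Brodsky 2001; Hurvich *et al.* 2002). Iouditsky *et al.* (2001) proved it rate-optimal, under regularity conditions on $w$, over the classes

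$$\sum_{j>p}|\theta_j|\le w(p)\quad\text{for all }p.\tag{1.3}$$

They also showed that adaptation to an unknown hyperbolic $w$ must cost a logarithmic factor.

Condition (1.3) says both that few coefficients matter and that these come first. The second assertion is often the doubtful one. A seasonal factor or an echo $|1-ae^{ikx}|^{\pm2}$ has geometrically decaying coefficients, but they lie at the lags $k,2k,\dots$. The cepstrum was introduced by Bogert *et al.* (1963) to find such lags, and its sparsity has been used in spectral smoothing (Stoica and Sandgren 2006). How well can $d$ be estimated if (1.3) is known to hold only *after the coefficients have been sorted by size*? To our knowledge, this question has not been considered.

We answer it when the lags that matter are below $n^{1-\epsilon}$, for an arbitrarily small $\epsilon>0$. Put

$$\varphi_n(w)=\min_{p\ge5}\Big\{\frac{p}{\sqrt n\,\log^{3/2}p}+\frac{w(p)}{\log p}\Big\}.\tag{1.4}$$

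The minimax mean square error is of order $\varphi_n^2(w)$ whenever $\varphi_n^2(w)\le n^{-\epsilon}$. The sequence $w$ need only be bounded and non-increasing. The table compares the two settings.

| Bound $w(p)$ | Natural order, FEXP estimator | Unknown order, minimax rate |
|---|---|---|
| zero for $p\ge s$, with $5\le s\le n^{(1-\epsilon)/2}$ | $s/n$ | $s^2/(n\log^3s)$ |
| $Me^{-\beta p^\alpha}$ | $(\log n)^{1/\alpha}/n$ | $(\log n)^{2/\alpha}/\{n(\log\log n)^3\}$ |
| $M(1+p)^{-\beta}$, with $\epsilon\le\beta/(\beta+1)$ | $n^{-2\beta/(2\beta+1)}$ | $(n\log n)^{-\beta/(\beta+1)}(\log n)^{-2}$ |

Up to logarithms, ignorance of the lags squares the number of nuisance parameters, or halves the smoothness. On the other hand, adaptation is now free: one estimator attains every rate in the last column.

The closest earlier work concerns a different problem. By (1.2), the large $\theta_j$ act as outliers in a regression on $1/j$. Suppose that $s$ among $N$ independent normal variables with unit variance have had their common mean shifted. Kotekal and Gao (2024) proved that the optimal squared error for this mean is $s^2/\{N^2\log(es^2/N)\}$ when $\sqrt N<s\le N/4$, and that it can be attained adaptively. They report that Carpentier and Verzelen independently found the rate for small $s/N$. Related results are in Jin and Cai (2007), Cai and Jin (2010) and Carpentier *et al.* (2021). We borrow two ideas from this literature: testing with the empirical characteristic function, and building priors whose Fourier transforms agree on an interval.

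The location result also suggests the exponent in (1.4). Concealing a change $D/\sqrt n$ in $d$ should take about $D\sqrt{\log D}$ coefficients in each octave of lags between $D$ and $D^2$, and so $D\log^{3/2}D$ in all. This is only a heuristic, since the sample cepstrum is not an independent Gaussian sequence and our spectral densities may oscillate on the scale $n^{\epsilon-1}$. We therefore work directly with the time series.

Section 2 gives the lower bound, and shows that some restriction on the lags is necessary. The estimator is constructed in Section 3, and adaptation is discussed in Section 4. Sections 5–7 contain the remaining proofs.

## 2. Minimax lower bounds

Fix $M>0$, $\delta\in(0,\frac12)$ and $\epsilon\in(0,\frac14]$. Let $\mathcal G_n$ be the set of densities (1.1) such that

$$|d|\le\delta,\qquad|\theta_0|\le M,\qquad\sum_{j\ge1}|\theta_j|\le M,\tag{2.1}$$

$$\sum_{j>n^{1-\epsilon}}|\theta_j|\le n^{-1/2-\epsilon}.\tag{2.2}$$

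For $p\ge0$, the error of best $p$-term approximation is

$$\theta^\sharp_p=\min_{\#S\le p}\ \sum_{j\ge1,\ j\notin S}|\theta_j|.$$

Let $\mathcal W$ be the set of non-increasing sequences $w=\{w(p)\}_{p\ge0}$ with values in $[0,M]$. For $w\in\mathcal W$, define

$$\mathcal F_n(w)=\{f\in\mathcal G_n:\ \theta_p^\sharp\le w(p)\text{ for all }p\ge0\}.$$

We write $P_f$ for the law of $(X_1,\dots,X_n)$, and

$$\mathcal R_n(\mathcal F)=\inf_{\hat d}\sup_{f\in\mathcal F}E_f[(\hat d-d)^2]$$

for the minimax risk. Unless stated otherwise, $c$, $C$ and $n_0$ denote positive constants that depend only on $M,\delta,\epsilon$ and on the taper fixed in Section 3. In particular they do not depend on $w$, which may therefore vary with $n$.

**Theorem 2.1.** *For all $n\ge n_0$ and all $w\in\mathcal W$ such that $\varphi_n^2(w)\le n^{-\epsilon}$,*

$$\mathcal R_n(\mathcal F_n(w))\ge c\,\varphi_n^2(w).$$

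We need three lemmas, which are proved in Section 5. Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, let $\|\cdot\|_2$ be the norm of $L^2[-\pi,\pi]$, and put

$$g_J(x)=2\sum_{j>J}\frac{\cos(jx)}j,\qquad g(x)=g_0(x)=-2\log|1-e^{ix}|.$$

**Lemma 2.1.** (i) *If $f_1,f_2$ are spectral densities and $f_1\ge a>0$, then $\|P_{f_1}-P_{f_2}\|\le a^{-1}\sqrt n\,\|f_1-f_2\|_2$.*

(ii) *For $J\ge0$ and $|d|\le\frac18$, we have $\|e^{dg_J}-1\|_2\le C|d|(J+1)^{-1/2}$, where $C$ is numerical.*

The second lemma takes the place of an approximation by a Gaussian sequence model. It needs no regularity of the spectral density.

**Lemma 2.2.** *Let $f$ be an almost everywhere positive spectral density, $j\ge1$, and $A\subset\mathbb R^n$ a Borel set. For real $u$, let $\Psi(u)$ be the probability of $A$ under the spectral density $f(x)\exp\{2un^{-1/2}\cos(jx)\}$. Then $\Psi$ extends analytically to the strip $|\operatorname{Im}z|<\pi\sqrt n/4$, and*

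$$|\Psi(u+iy)|\le e^{2y^2}\qquad\text{for }|y|\le\sqrt n/2.$$

The third is a version of a classical estimate for band-limited approximation. Define

$$V(u)=\frac{\sin(4u)\sin^3u}{\pi u^4},\qquad V_\omega(u)=\omega V(\omega u).$$

**Lemma 2.3.** *Let $\omega,y>0$ with $\omega y\ge1$. If $\Psi$ is analytic near the strip $|\operatorname{Im}z|\le y$ and bounded by $B$ on it, then for all real $\mu$,*

$$\Big|\Psi(\mu)-\int\Psi(u)V_\omega(u-\mu)\,du\Big|\le Be^{-\omega y}.$$

*Proof of Theorem 2.1.* We use the method of two fuzzy hypotheses (Tsybakov 2009). Take two priors, carried by $\{d=0\}$ and $\{d=d_1\}$, each giving mass at most $\zeta$ to the complement of $\mathcal F$. Let $Q_0,Q_1$ be the corresponding mixtures of the laws $P_f$. Chebyshev's inequality, applied to $\{\hat d>d_1/2\}$ and its complement, gives

$$\mathcal R_n(\mathcal F)\ge\tfrac18d_1^2\,\big(1-\|Q_0-Q_1\|-2\zeta\big).\tag{2.3}$$

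Write $\varphi_n=\varphi_n(w)$ and $v(p)=p/\log^{3/2}p$. For $p\ge5$ the function $v$ increases, $2\le v(p)\le p$, and $v(p+1)\le2v(p)$. Let $\kappa\in(0,1)$ be a small constant. The constants $C$ in this proof do not depend on $\kappa$.

If $\sqrt n\varphi_n<2v(5)$, compare the densities $1$ and $e^{d_1g}$, with $d_1=\kappa/\sqrt n$. Lemma 2.1 and (2.3) give the lower bound $c/n$, which suffices.

Otherwise, let $s\ge5$ be the largest integer with $2v(s)\le\sqrt n\varphi_n$. By maximality and by (1.4),

$$v(s)\ge\tfrac14\sqrt n\,\varphi_n,\qquad w(s)\ge n^{-1/2}v(s)\log s.\tag{2.4}$$

Set

$$J=\lfloor v^2(s)\rfloor,\qquad d_1=\kappa v(s)/\sqrt n,\qquad\mu_j=\kappa v(s)/j,\qquad\omega=\sqrt{24\log s}.$$

Since $\varphi_n^2\le n^{-\epsilon}$, we have $J\le n^{1-\epsilon}$. For $n\ge n_0$ we also have $d_1\le\min(\delta,\frac18)$ and $\omega\le2\sqrt n$.

*The priors.* For $j\le J$, let $\nu_j$ be the signed measure with density $V_\omega(u-\mu_j)-V_\omega(u)$. Its positive and negative parts $\nu_j^\pm$ have the same mass $m_j$. Since $|V(u)|+|V'(u)|\le C(1+|u|)^{-4}$,

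$$m_j\le C\omega\mu_j,\qquad\int(|u|+|u-\mu_j|)\,|\nu_j|(du)\le C\mu_j.\tag{2.5}$$

To check (2.5), write the density as an integral of $V_\omega'$ if $\omega\mu_j\le1$, and bound its two terms separately if $\omega\mu_j>1$. Define the probability measures

$$\pi_{0,j}=\frac{\delta_0+\nu_j^+}{1+m_j},\qquad\pi_{1,j}=\frac{\delta_{\mu_j}+\nu_j^-}{1+m_j},$$

where $\delta_\mu$ is the unit mass at $\mu$. Let $\Pi_0,\Pi_1$ be their products over $j\le J$. For $u\in\mathbb R^J$, put

$$f_u(x)=\exp\Big\{2n^{-1/2}\sum_{j\le J}u_j\cos(jx)\Big\}.$$

The first prior is the law of $f_u$ under $\Pi_0$. For it, $d=0$ and $\theta_j=u_j/\sqrt n$. The second is the law of $f_ue^{d_1g_J}$ under $\Pi_1$. For it, $d=d_1$ and $\theta_j=(u_j-\mu_j)/\sqrt n$. In both cases $\theta_0=0$ and $\theta_j=0$ for $j>J$.

We have $\sum_{j\le J}\mu_j\le3\kappa v(s)\log s$. Hence, by (2.4) and (2.5), under either prior

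$$E\,\#\{j:\theta_j\ne0\}\le C\kappa s,\qquad E\sum_j|\theta_j|\le C\kappa\,w(s).$$

With probability at least $1-C\kappa$, there are therefore at most $s$ non-zero coefficients, and their absolute sum is at most $w(s)$. On this event $\theta_p^\sharp\le w(s)\le w(p)$ for $p\le s$, and $\theta^\sharp_p=0$ for $p>s$. The density then belongs to $\mathcal F_n(w)$, so we may take $\zeta=C\kappa$.

*The distance between the mixtures.* Let $Q$ be the mixture generated by $f_ue^{d_1g_J}$ under $\Pi_0$. With $\Pi_0$-probability at least $1-C\kappa$ we have $|\log f_u|\le2M$. Lemma 2.1 thus gives

$$\|Q_0-Q\|\le C\kappa+Cd_1\sqrt{n/(J+1)}\le C\kappa.$$

To pass from $Q$ to $Q_1$, replace $\pi_{0,j}$ by $\pi_{1,j}$ for one $j$ at a time. Fix an event $A$ and all the coordinates except $u_j$, and let $\Psi(u_j)$ be the probability of $A$. Observe that

$$(1+m_j)(\pi_{1,j}-\pi_{0,j})=\{\delta_{\mu_j}-V_\omega(u-\mu_j)\,du\}-\{\delta_0-V_\omega(u)\,du\}.$$

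Lemmas 2.2 and 2.3, with $y=\omega/4$, yield

$$\Big|\int\Psi\,d(\pi_{1,j}-\pi_{0,j})\Big|\le2e^{-\omega^2/8}=2s^{-3}.$$

Integrating over the other coordinates and summing over $j\le J\le s^2$, we obtain $\|Q-Q_1\|\le2/s\le2/5$.

For small $\kappa$, (2.3) now gives $\mathcal R_n(\mathcal F_n(w))\ge d_1^2/16$. Finally, $d_1\ge\kappa\varphi_n/4$ by (2.4). □

**Remark.** Under (1.3), Iouditsky *et al.* (2001) obtain the optimal rate by cancelling the first coefficients of $d_1g$ exactly. With $s$ coefficients, that construction hides $s$ lags. The priors above hide about $s^2/\log^3s$ lags, although each draw leaves most of them untouched.

In the following examples, note that the first term in (1.4) increases with $p$ and the second does not. The order of $\varphi_n(w)$ is found where they cross.

**Example 2.1** *Finitely many lags.* Let $w(p)=M$ for $p<s$ and $w(p)=0$ for $p\ge s$, where $5\le s\le n^{(1-\epsilon)/2}$. For $n\ge n_0$ the minimum is attained at $p=s$, and

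$$\varphi_n^2(w)=\frac{s^2}{n\log^3s}.$$

**Example 2.2** *Hyperbolic decay.* Let $w(p)=M(1+p)^{-\beta}$. The two terms balance at $p\asymp(n\log n)^{1/(2\beta+2)}$, so

$$\varphi_n^2(w)\asymp(n\log n)^{-\beta/(\beta+1)}(\log n)^{-2}.$$

Theorem 2.1 applies for large $n$ if $\epsilon\le\beta/(\beta+1)$.

**Example 2.3** *Exponential decay.* Let $w(p)=Me^{-\beta p^\alpha}$ with $\alpha,\beta>0$. The terms cross at $p\asymp(\log n)^{1/\alpha}$, so

$$\varphi_n^2(w)\asymp\frac{(\log n)^{2/\alpha}}{n(\log\log n)^3}.$$

One might expect (2.2) to be a mere convenience, since a single coefficient at a lag far beyond $n$ has almost no effect on the correlations in the sample. However, such coefficients interact through the exponential in (1.1), and together they imitate long memory very efficiently. Let $\mathcal S(s)$ be the set of densities that satisfy (2.1) and have at most $s$ non-zero coefficients $\theta_j$, $j\ge1$, at arbitrary lags.

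**Theorem 2.2.** *There is a numerical constant $c>0$ such that, for every $s\ge1$,*

$$\liminf_{n\to\infty}n\,\mathcal R_n(\mathcal S(s))\ge c\exp(cs^{1/3}).$$

The proof is in Section 7. Under (2.2), the same quantity is of order $s^2/\log^3s$, as the next section shows.

## 3. Minimax upper bounds: a bisection estimator

We first estimate the cepstrum. A density in $\mathcal G_n$ may oscillate so fast that the bias of the usual log-periodogram exceeds $n^{-1/2}$. We remove this bias by Richardson extrapolation over blocks of different lengths.

Fix a real $C^\infty$ function $h$ on $\mathbb R$, supported in $[0,2]$, with $h^2(u)+h^2(u+1)=1$ for $u\in[0,1]$. Put

$$R=\lceil1/\epsilon\rceil,\qquad K=\Big\lfloor\frac n{5R(R+1)}\Big\rfloor.$$

Choose disjoint blocks $\{\tau_{r,a}+1,\dots,\tau_{r,a}+2rK\}$ in $\{1,\dots,n\}$, for $1\le r\le R$ and $1\le a\le5$. Their tapered Fourier transforms are

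$$W_{r,a}(x)=(2\pi rK)^{-1/2}\sum_th\Big(\frac{t-\tau_{r,a}}{rK}\Big)X_te^{itx}.$$

Let $x_k=2\pi k/K$ and $\mathcal K=\{k\in\mathbb N:n^\epsilon\le k\le K/2-n^\epsilon\}$. Let $\lambda_1,\dots,\lambda_R$ solve the Vandermonde system

$$\sum_r\lambda_r=1,\qquad\sum_r\lambda_rr^{-q}=0\quad(1\le q<R).\tag{3.1}$$

With $\psi$ the digamma function, define

$$I_{r,k}=\sum_{a=1}^5|W_{r,a}(x_k)|^2,\qquad Y_k=\sum_{r=1}^R\lambda_r\log I_{r,k}-\psi(5),\qquad\hat c_j=\frac2K\sum_{k\in\mathcal K}Y_k\cos(jx_k).$$

Finally, let

$$\xi_j=\sqrt n(\hat c_j-c_j),\qquad\sigma^2=\frac nK\,\psi'(5)\sum_r\lambda_r^2.$$

The number $\sigma^2$ is known, and is bounded away from zero and infinity.

**Proposition 3.1.** *Let $n\ge n_0$, $f\in\mathcal G_n$ and $1\le j,J\le n^{2/3}$. For every real $\omega$,*

$$\big|E_fe^{i\omega\xi_j}-e^{-\sigma^2\omega^2/2}\big|\le C(1+|\omega|^3)\,n^{-\epsilon/2}.\tag{3.2}$$

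*For every $C^1$ function $F:\mathbb R^J\to\mathbb R$ with $|\nabla F|\le L$,*

$$E_f\big|F(\xi_1,\dots,\xi_J)-E_fF(\xi_1,\dots,\xi_J)\big|^8\le CJL^8.\tag{3.3}$$

The proof is in Section 6.

We next test on which side of a trial value $t$ the parameter lies, at resolution $b/\sqrt n$. Put $\eta=\epsilon/8$. For $2\le b\le\sqrt n$, define

$$\omega_b=\sigma^{-1}\sqrt{\eta\log b},\qquad S_b(t)=\sum_{b^{1+\eta}<j\le b^{1+2\eta}}\sin\{\omega_b\sqrt n\,(\hat c_j-t/j)\}.$$

However large a coefficient $\theta_j$ is, its own term in this sum is bounded by one. The common signal $(d-t)/j$, in contrast, is amplified by $\omega_b$.

**Proposition 3.2.** *There is a constant $B\ge2$, depending only on $M,\delta,\epsilon$ and $h$, with the following property. Let $n\ge n_0$, $w\in\mathcal W$, $f\in\mathcal F_n(w)$ and $B\sqrt n\,\varphi_n(w)\le b\le\sqrt n$. Then, with probability at least $1-Cb^{-5/2}$,*

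$$(d-t)\,S_b(t)>0\quad\text{for all }t\text{ such that }\ b/2\le\sqrt n\,|d-t|\le b.\tag{3.4}$$

*Proof.* Write $\omega=\omega_b$ and $u=\sqrt n(d-t)$, so that

$$S_b(t)=\sum_j\sin\{\omega(u/j+\sqrt n\theta_j+\xi_j)\}.$$

All sums are over $b^{1+\eta}<j\le b^{1+2\eta}$. We treat $u\in[b/2,b]$, the other sign being symmetric. Since $b\ge B$, we can make $b$ as large as needed by the choice of $B$.

We have $\omega u/j\le\omega b^{-\eta}\le1$ and $\sum_j1/j=\eta\log b+O(1/b)$. Hence there is a constant $a_1>0$, independent of $B$, such that

$$\sum_j\sin(\omega u/j)\ge2a_1b\log^{3/2}b.$$

Let $p$ attain the minimum in (1.4). Then $b\ge Bv(p)\ge\sqrt p$, so $\log p\le2\log b$. Also $\sqrt n\,w(p)\le B^{-1}b\log p$. Inserting the terms $\sqrt n\theta_j$ therefore changes the last sum by at most

$$\sum_j\min(2,\omega\sqrt n|\theta_j|)\le2p+\omega\sqrt n\,w(p)\le CB^{-1}b\log^{3/2}b.$$

For large $B$ this is at most $a_1b\log^{3/2}b$.

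Now $e^{-\sigma^2\omega^2/2}=b^{-\eta/2}$ and $n^{-\epsilon/2}\le b^{-8\eta}$. By (3.2),

$$E_fS_b(t)\ge(a_1b^{1-\eta/2}-Cb^{1-6\eta})\log^{3/2}b\ge3\mu,\qquad\mu:=\tfrac14a_1b^{1-\eta/2}\log^{3/2}b.$$

The derivative of $S_b$ with respect to $u$ is bounded by $\omega\sum_j1/j\le C\log^{3/2}b$. So $[b/2,b]$ has a deterministic grid of $O(b^{\eta/2})$ points between consecutive members of which $S_b$ varies by at most $\mu$.

At each grid point, apply (3.3) with $J=\lfloor b^{1+2\eta}\rfloor\le n^{2/3}$ and $L=\omega\sqrt J$. This gives

$$P_f(|S_b-E_fS_b|\ge\mu)\le CJ^5\omega^8\mu^{-8}\le Cb^{-3+14\eta}.$$

Hence $S_b\ge\mu$ on the whole interval, outside an event of probability $Cb^{-3+15\eta}$. Since $\eta\le1/32$, the result follows. □

The estimator is a bisection with damped steps. Put $b_k=(3/4)^k\sqrt n/2$ and $t_0=0$. As long as $b_k\ge2$, set

$$t_{k+1}=t_k+\frac{b_k}{4\sqrt n}\operatorname{sgn}S_{b_k}(t_k).\tag{3.5}$$

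Let $\hat d_n$ be the last value obtained.

**Theorem 3.1 (Upper bound).** *For all $n\ge n_0$ and all $w\in\mathcal W$,*

$$\sup_{f\in\mathcal F_n(w)}E_f[(\hat d_n-d)^2]\le C\varphi_n^2(w).$$

*Proof.* Let $b_*=B\sqrt n\,\varphi_n(w)\ge2$. Let $k^*$ be the first index $k$ such that either $b_k<b_*$, or (3.4) fails for $b=b_k$. We claim that

$$\sqrt n\,|t_k-d|\le b_k\qquad\text{for all }k\le k^*.$$

This holds for $k=0$. Suppose that it holds for some $k<k^*$. If $\sqrt n|t_k-d|<b_k/2$, a step in either direction leaves $\sqrt n|t_{k+1}-d|\le3b_k/4=b_{k+1}$. Otherwise (3.4) shows that the step is towards $d$, and the same bound holds.

The steps from $k^*$ onwards have total length at most $n^{-1/2}\sum_{k\ge k^*}b_k/4=n^{-1/2}b_{k^*}$. Thus $\sqrt n|\hat d_n-d|\le2b_{k^*}$, and Proposition 3.2 gives

$$nE_f[(\hat d_n-d)^2]\le4b_*^2+C\sum_{k:\,b_k\ge b_*}b_k^2\,b_k^{-5/2}\le Cb_*^2.\qquad\square$$

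**Corollary 3.1.** *For $n\ge n_0$, we have $\mathcal R_n(\mathcal F_n(w))\asymp\varphi_n^2(w)$, uniformly over all $w\in\mathcal W$ with $\varphi_n^2(w)\le n^{-\epsilon}$.*

## 4. Adaptive estimation

The recursion (3.5) does not use $w$, $M$ or $\delta$. We may therefore apply Theorem 3.1 to each density with its own sequence $w(p)=\theta_p^\sharp$. Together with Theorem 2.1, this proves the following result.

**Theorem 4.1.** *For all $n\ge n_0$ and all $f\in\mathcal G_n$,*

$$E_f[(\hat d_n-d)^2]\le C\min_{p\ge5}\Big\{\frac{p^2}{n\log^3p}+\frac{(\theta_p^\sharp)^2}{\log^2p}\Big\}.$$

*Moreover, for every $w\in\mathcal W$ with $\varphi_n^2(w)\le n^{-\epsilon}$,*

$$\sup_{f\in\mathcal F_n(w)}E_f[(\hat d_n-d)^2]\le C\,\mathcal R_n(\mathcal F_n(w)).$$

There is no conflict with the logarithmic loss found by Iouditsky *et al.* (2001), which concerns the faster rates available under (1.3). There, bias and standard deviation are of the same order at the optimum. Here the resolution is limited by the bias of the tests, and their random fluctuation is smaller by a power of $b$. Once the tests become unreliable, the remaining steps are too short to matter, so no data-driven stopping rule is needed.

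As an illustration, let the short-memory factor be proportional to

$$\prod_{l=1}^L|1-a_le^{ik_lx}|^{\pm2},$$

with real $|a_l|\le a<1$ and unknown integer periods $1\le k_l\le n^{1-2\epsilon}$. Then $\theta_p^\sharp\le La^{p/L}/(1-a)$, and (2.2) holds for large $n$. For fixed $L$ and $a$, and bounded $\theta_0$, the mean square error of $\hat d_n$ is

$$O\Big(\frac{\log^2n}{n(\log\log n)^3}\Big),$$

uniformly in the periods, which are never estimated.

The same bound holds when the logarithm of the short-memory factor is the Weierstrass function $\sum_k2^{-\beta k}\cos(2^kx)$, provided that $\beta(1-\epsilon)>\frac12+\epsilon$. This function satisfies (1.3) with hyperbolic index $\beta$ and no larger index, yet $d$ can be estimated at an almost parametric rate.

The estimator is designed to establish rates, and its constants have not been tuned for realistic sample sizes. We have not determined the exact minimax constants, nor the rates for non-Gaussian processes or for lags of order $n$.

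## 5. Proofs of Lemmas 2.1–2.3

Let $\Sigma(f)$ be the $n\times n$ matrix with entries $\int_{-\pi}^\pi f(x)e^{i(j-k)x}dx$.

*Proof of Lemma 2.1.* (i) We have $\Sigma(f_1)\ge2\pi aI$. By Parseval's identity, the squared Frobenius norm of $\Sigma(f_2-f_1)$ is at most $2\pi n\|f_2-f_1\|_2^2$. The eigenvalues $\ell_k$ of $\Sigma(f_1)^{-1/2}\Sigma(f_2-f_1)\Sigma(f_1)^{-1/2}$ therefore satisfy

$$\ell^2:=\sum_k\ell_k^2\le\frac{n\|f_2-f_1\|_2^2}{2\pi a^2}.$$

If $\ell\le\frac12$, the Kullback–Leibler divergence is $\frac12\sum_k\{\ell_k-\log(1+\ell_k)\}\le\ell^2/2$, and Pinsker's inequality applies. If $\ell>\frac12$, we use the trivial bound one. In both cases the distance is at most $2\ell$, which proves (i).

(ii) Let $u=(J+1)|x|$ with $0<|x|\le\pi$. Summation by parts gives

$$|g_J(x)|\le2\pi/u.\tag{5.1}$$

For $u\le1$, splitting the series at $1/|x|$ gives $|g_J(x)|\le C+2\log(1/u)$. It remains to integrate the inequality $(e^{dg_J}-1)^2\le d^2g_J^2e^{|g_J|/4}$ using these two bounds. □

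*Proof of Lemma 2.2.* Let $\phi(x)=2n^{-1/2}\cos(jx)$, and let $z=u+iy$ lie in the strip. Then $\Sigma(fe^{z\phi})=B_1+iB_2$, where

$$B_1=\Sigma\big(fe^{u\phi}\cos(y\phi)\big),\qquad B_2=\Sigma\big(fe^{u\phi}\sin(y\phi)\big)$$

are real and symmetric. Comparing the symbols, we see that $B_1>0$ and $\pm B_2\le\tan(2|y|/\sqrt n)B_1$. So the eigenvalues $\ell_k$ of $B_1^{-1/2}B_2B_1^{-1/2}$ satisfy $|\ell_k|\le\tan(2|y|/\sqrt n)$.

In particular $\Sigma(fe^{z\phi})$ is invertible, and its determinant has an analytic square root on the strip that is positive on the real axis. The formula for the centred Gaussian density with this covariance matrix thus defines a function $p_z$ on $\mathbb R^n$, analytic in $z$. A real linear change of variables that diagonalizes $B_1$ and $B_2$ gives

$$\int|p_z|=\prod_k\frac{(1+\ell_k^2)^{-1/4}}{\sqrt{2\pi}}\int e^{-t^2/\{2(1+\ell_k^2)\}}dt=\prod_k(1+\ell_k^2)^{1/4}\le\{\cos(2y/\sqrt n)\}^{-n/2}.$$

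By the theorems of Fubini and Morera, $\Psi(z)=\int_Ap_z$ is analytic. The bound follows from $-\log\cos t\le t^2$ for $|t|\le1$. □

*Proof of Lemma 2.3.* We may take $\mu=0$. Write $V_\omega=V^+-V^-$, where

$$V^\pm(z)=\frac{e^{\pm4i\omega z}\sin^3(\omega z)}{2i\pi\omega^3z^4}.$$

Move the integral of $\Psi V_\omega$ to the line $\operatorname{Im}z=-y$. Then move the part containing $V^+$ to the line $\operatorname{Im}z=y$. The simple pole at zero contributes $\Psi(0)$. On the line $\operatorname{Im}z=\pm y$ we have $|V^\pm(z)|\le e^{-\omega y}/(2\pi\omega^3|z|^4)$. The two remaining integrals therefore total at most $Be^{-\omega y}/\{2(\omega y)^3\}$. □

## 6. Proof of Proposition 3.1

All bounds below are uniform over $f\in\mathcal G_n$ and over the indices involved. A term is called *negligible* if it is $O(n^{-A})$ for every $A$.

*Step 1: kernels and local regularity.* Write $\alpha=(r,a)$ for a block, and let $H_\alpha$ be $W_\alpha$ with each $X_t$ replaced by one. Then

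$$E_f\big[W_\alpha(x_k)\overline{W_{\alpha'}(x_l)}\big]=\int_{-\pi}^\pi f(y)H_\alpha(x_k-y)\overline{H_{\alpha'}(x_l-y)}\,dy.$$

The blocks are disjoint and $\sum_{q\in\mathbb Z}h^2(u+q)=1$. Hence, for $k,l\in\pm\mathcal K$,

$$\int_{-\pi}^\pi H_\alpha(x_k-y)\overline{H_{\alpha'}(x_l-y)}\,dy=\mathbf 1\{\alpha=\alpha',\,k=l\}.\tag{6.1}$$

The function $\hat h(u)=\int h(t)e^{itu}dt$ decreases faster than any power. By Poisson summation, up to a negligible term,

$$H_\alpha(y)=(rK/2\pi)^{1/2}e^{i\tau_\alpha y}\,\hat h(rKy),\qquad|y|\le\pi.\tag{6.2}$$

Thus $H_\alpha=O(\sqrt n)$, and $H_\alpha(y)$ is negligible for $\Delta\le|y|\le\pi$, where $\Delta=n^{\epsilon/4}/K$.

Let $\tilde f$ be obtained from $f$ by deleting the $\theta_j$ with $j>n^{1-\epsilon}$. By (2.2),

$$|\log f-\log\tilde f|\le2n^{-1/2-\epsilon}.\tag{6.3}$$

Suppose that $k\in\pm\mathcal K$ and $|y-x_k|\le\Delta$. Then $y$ is at distance at least $n^{\epsilon-1}$ from $2\pi\mathbb Z$. For each fixed $q\ge1$, the $q$th derivative of $\log\tilde f$ at $y$ is therefore $O(n^{q(1-\epsilon)})$. It follows that

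$$\frac{f(y)}{f(x_k)}=1+O(n^{-3\epsilon/4}),\qquad\frac{\tilde f^{(q)}(y)}{\tilde f(x_k)}=O(n^{q(1-\epsilon)}).\tag{6.4}$$

We also have $\int f\le C$ and $1/f(x_k)\le Cn$.

*Step 2: the covariance matrix.* Put $\zeta_{\alpha,k}=W_\alpha(x_k)/\sqrt{f(x_k)}$. By (6.1),

$$E_f[\zeta_{\alpha,k}\overline{\zeta_{\alpha',l}}]-\mathbf 1\{\alpha=\alpha',k=l\}=\int\Big\{\frac{f(y)}{\sqrt{f(x_k)f(x_l)}}-1\Big\}H_\alpha(x_k-y)\overline{H_{\alpha'}(x_l-y)}\,dy.$$

Up to a negligible term, we may restrict the integral to those $y$ within $\Delta$ of both $x_k$ and $x_l$, modulo $2\pi$. For given $k$, this set is non-empty for only $O(n^{\epsilon/4})$ values of $l$, all of the same sign as $k$. For these values the integral is $O(n^{-3\epsilon/4})$, by (6.4) and the Cauchy–Schwarz inequality. The absolute row sums of this Hermitian matrix are thus $O(n^{-\epsilon/2})$.

Let $U$ be the real Gaussian vector with coordinates $\sqrt2\operatorname{Re}\zeta_{\alpha,k}$ and $\sqrt2\operatorname{Im}\zeta_{\alpha,k}$, $k\in\mathcal K$. Since $\zeta_{\alpha,-k}=\overline{\zeta_{\alpha,k}}$, it is a unitary image of $(\zeta_{\alpha,k})_{k\in\pm\mathcal K}$. Its covariance matrix $\Gamma$ therefore satisfies, in operator norm,

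$$\|\Gamma-I\|+\|\Gamma^{1/2}-I\|\le Cn^{-\epsilon/2}.\tag{6.5}$$

Let $U_{r,k}\in\mathbb R^{10}$ collect the coordinates with given $r$ and $k$, so that $I_{r,k}=f(x_k)|U_{r,k}|^2/2$. By (6.5), $U_{r,k}$ has a uniformly bounded density for $n\ge n_0$. Since its dimension exceeds eight,

$$E_f|U_{r,k}|^{-8}\le C.\tag{6.6}$$

*Step 3: the bias.* We compute the covariance matrix of $U_{r,k}$ more precisely. Let $\alpha=(r,a)$ and $\alpha'=(r,a')$. By Step 2, $E_f[\zeta_{\alpha,k}\zeta_{\alpha',k}]$ is negligible. By (6.3) and (6.4),

$$E_f[\zeta_{\alpha,k}\overline{\zeta_{\alpha',k}}]=\int_{|y|\le\Delta}\frac{\tilde f(x_k-y)}{\tilde f(x_k)}H_\alpha(y)\overline{H_{\alpha'}(y)}\,dy+O(n^{-1/2-\epsilon}).$$

Expand $\tilde f$ about $x_k$ to order $R-1$. By (6.2) and (6.4), the remainder contributes $O(n^{-R\epsilon})=O(1/n)$. Up to a negligible term,

$$\int_{|y|\le\Delta}y^qH_\alpha(y)\overline{H_{\alpha'}(y)}\,dy=\frac{(rK)^{-q}}{2\pi}\int_{\mathbb R}u^q|\hat h(u)|^2e^{iu(\tau_\alpha-\tau_{\alpha'})/(rK)}du.$$

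If $a\ne a'$, the last integral vanishes by Parseval's identity, because the shift $|\tau_\alpha-\tau_{\alpha'}|/(rK)$ is at least two. If $a=a'$, it depends only on $q$. Hence

$$\operatorname{cov}(U_{r,k})=T_k(1/r)\,I+O(n^{-1/2-\epsilon}),\qquad T_k(z)=1+\sum_{q=1}^{R-1}\gamma_{k,q}z^q,$$

where the $\gamma_{k,q}$ are real, do not depend on $r$, and are $O(n^{-q\epsilon})$.

Since $E\log(\chi_{10}^2/2)=\psi(5)$, comparison with the extreme eigenvalues of this matrix gives

$$E_f\log I_{r,k}=\log f(x_k)+\psi(5)+\log T_k(1/r)+O(n^{-1/2-\epsilon}).$$

We have $|T_k(z)-1|\le\frac12$ on a complex disc $|z|\le cn^\epsilon$. By Cauchy's estimates, the $q$th Taylor coefficient of $\log T_k$ is at most $(cn^\epsilon)^{-q}$ in modulus. The constant term is zero, and (3.1) cancels the terms of degrees $1,\dots,R-1$. Therefore

$$E_fY_k=\log\tilde f(x_k)+O(n^{-1/2-\epsilon}).$$

Now let $K'=\lfloor K/2\rfloor$ and write $\log\tilde f=P+dg_{K'}$. Here $P$ is a cosine polynomial of degree at most $K'$, bounded by $C\log n$. For $1\le j\le n^{2/3}$, discrete orthogonality gives

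$$K^{-1}\sum_{k\bmod K}P(x_k)\cos(jx_k)=c_j.$$

Restricting this sum to $\pm\mathcal K$ changes it by $O(n^{\epsilon-1}\log n)$. By (5.1), $|g_{K'}(x_k)|\le C/k$ for $k\in\mathcal K$, so $dg_{K'}$ contributes $O(n^{-1}\log n)$. Since $\epsilon\le\frac14$, we conclude that

$$|E_f\xi_j|\le Cn^{-\epsilon/2}.\tag{6.7}$$

*Step 4: proof of (3.2).* Up to an additive constant, $\xi_j$ equals $\Phi_j(U)$, where

$$\Phi_j(u)=\frac{2\sqrt n}K\sum_{k\in\mathcal K}\sum_{r=1}^R\lambda_r\cos(jx_k)\log|u_{r,k}|^2.$$

Write $U=\Gamma^{1/2}Z$, with $Z$ standard Gaussian. We use the Gaussian Poincaré inequality in $L^q$ (Pisier 1986): if $G$ and its weak gradient are in $L^q$ for the standard Gaussian measure, then

$$E|G(Z)-EG(Z)|^q\le C_q\,E|\nabla G(Z)|^q,\tag{6.8}$$

with $C_q$ independent of the dimension. For $q=2$ and $q=8$ it applies to the functions below, because $|u|^{-8}$ is locally integrable in $\mathbb R^{10}$.

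The gradient of $\log|u|^2$ is $2u/|u|^2$, and

$$\Big|\frac u{|u|^2}-\frac z{|z|^2}\Big|=\frac{|u-z|}{|u||z|}.$$

By (6.8) with $q=2$ and by (6.5),

$$\operatorname{var}\{\Phi_j(U)-\Phi_j(Z)\}\le\frac Cn\sum_{r,k}E\Big[\frac{n^{-\epsilon}}{|U_{r,k}|^2}+\frac{|U_{r,k}-Z_{r,k}|^2}{|U_{r,k}|^2|Z_{r,k}|^2}\Big]\le Cn^{-\epsilon}.\tag{6.9}$$

The last inequality uses Hölder's inequality with exponents $2,4,4$, together with (6.5) and (6.6).

The variable $\Phi_j(Z)-E\Phi_j(Z)$ is a sum of independent centred terms whose third absolute moments total $O(n^{-1/2})$. Since $\sum_{k\in\mathcal K}\cos^2(jx_k)=K/4+O(n^\epsilon)$, its variance is $\sigma^2+O(n^{\epsilon-1})$. By Lindeberg's replacement argument, its characteristic function is within $C(1+|\omega|^3)n^{-1/2}$ of $e^{-\sigma^2\omega^2/2}$. By (6.7) and (6.9), this variable is within $Cn^{-\epsilon/2}$ of $\xi_j$ in $L^2$. This proves (3.2).

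*Step 5: proof of (3.3).* We may take $L=1$. Regard $F(\xi_1,\dots,\xi_J)$ as a function $G(Z)$, and put

$$\beta_k=K^{-1/2}\sum_{j\le J}\partial_jF(\xi_1,\dots,\xi_J)\cos(jx_k).$$

Discrete orthogonality gives $\sum_{k\in\mathcal K}\beta_k^2\le1$, and the Cauchy–Schwarz inequality gives $\beta_k^2\le J/K$. By the chain rule and (6.5),

$$|\nabla G|^2\le C\sum_{r,k}\beta_k^2\,|U_{r,k}|^{-2}.$$

Hölder's inequality then yields

$$|\nabla G|^8\le C\sum_{r,k}\beta_k^2\,|U_{r,k}|^{-8}\le\frac{CJ}K\sum_{r,k}|U_{r,k}|^{-8}.$$

Now (3.3) follows from (6.6) and from (6.8) with $q=8$. □

## 7. Proof of Theorem 2.2

In this section $c$ and $C$ are numerical. Comparing the densities $1$ and $e^{dg}$, as in Section 2, shows that the lower limit is at least $c$ for every $s$. It therefore suffices to prove that it is at least $c2^k$ whenever $k\ge2$ and $s\ge2k(2k^2+1)$. Fix such a $k$, and put $J=2^k$.

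We first approximate $1/j$ by a short sum of geometric sequences, using the trapezoidal rule as in Beylkin and Monzón (2010). Let $\beta_l=k^{-1}e^{l/k}$ and $\rho_l=\exp(-e^{l/k})$. For $j\ge1$, Poisson summation gives

$$\sum_{l\in\mathbb Z}\beta_l\rho_l^j=\sum_{\nu\in\mathbb Z}\Gamma(1+2i\pi k\nu)\,j^{-1-2i\pi k\nu},$$

where $\Gamma$ now denotes Euler's function. We have $|\Gamma(1+it)|\le Ce^{-|t|}$, and the terms with $|l|>k^2$ total at most $3e^{-k}$. Restricting $l$ to $|l|\le k^2$ from now on, we obtain

$$\Big|\frac1j-\sum_l\beta_l\rho_l^j\Big|\le\frac CJ,\qquad j\ge1.\tag{7.1}$$

Let $d=\kappa\sqrt{J/n}$, with $\kappa$ a small numerical constant. For $1\le q\le k$, define

$$A_{l,q}(x)=(\beta_ld/2)^{1/k}\big\{1+(\rho_le^{ix})^{2^{q-1}}\big\}.$$

By the uniqueness of binary expansions,

$$\prod_{q=1}^kA_{l,q}(x)=\frac{\beta_ld}2\sum_{j=0}^{J-1}\rho_l^je^{ijx}.\tag{7.2}$$

Introduce angles $\phi=(\phi_{l,q})$, for $|l|\le k^2$ and $1\le q<k$, and set

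$$\Lambda_\pm(x,\phi)=2\operatorname{Re}\sum_l\Big\{\sum_{q<k}A_{l,q}(x)e^{i\phi_{l,q}}\pm A_{l,k}(x)e^{-i(\phi_{l,1}+\dots+\phi_{l,k-1})}\Big\}.$$

Let $F_\pm(x)$ be the mean of $\exp\Lambda_\pm(x,\phi)$ over independent uniform angles.

For an integer $N>J$, let $\Lambda_\pm^N(x)$ be obtained by substituting $Nx,N^2x,N^3x,\dots$ for the successive angles. This is a cosine polynomial with no constant term and at most $2k(2k^2+1)$ terms. Its coefficients tend to zero as $n\to\infty$, uniformly in $N$. Put $\theta_0=2d\sum_l\beta_l$. For large $n$, the two densities

$$f_0^N=\exp\Lambda_+^N,\qquad f_1^N=\exp(dg+\theta_0+\Lambda_-^N)$$

belong to $\mathcal S(s)$ for all $N>J$. Their memory parameters are $0$ and $d$.

As $N\to\infty$, the image of the uniform measure under $x\mapsto(x,Nx,N^2x,\dots)$ converges weakly to the uniform measure on the torus, as one checks on characters. Approximating $e^{dg}$ in $L^1$ by continuous functions, we deduce that, for fixed $n$,

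$$\Sigma(f_0^N)\to\Sigma(F_+),\qquad\Sigma(f_1^N)\to\Sigma(e^{dg+\theta_0}F_-).$$

The limits are positive definite, so the corresponding laws converge in total variation.

It remains to compare the limits as $n\to\infty$. For complex $z$, write

$$\exp\{2\operatorname{Re}(ze^{i\phi})\}=\sum_{\nu\in\mathbb Z}B_\nu(z)e^{i\nu\phi}.$$

Here $B_{-\nu}=\overline{B_\nu}$ and, for $\nu\ge0$,

$$B_\nu(z)=z^\nu\sum_{m\ge0}\frac{|z|^{2m}}{m!\,(m+\nu)!}.$$

Averaging over the angles gives

$$F_\pm=\prod_l\ \sum_{\nu\in\mathbb Z}(\pm1)^\nu\prod_{q=1}^kB_\nu(A_{l,q}).$$

We have $B_1(z)/B_0(z)=z\{1+O(|z|^2)\}$ and $|B_\nu(z)|/B_0(z)\le|z|^{|\nu|}$. Uniformly in $x$, the $l$th factor therefore equals

$$\prod_qB_0(A_{l,q})\,\Big\{1\pm2\operatorname{Re}\prod_qA_{l,q}+o(d)\Big\}.$$

In particular $F_+\to1$ uniformly. The factors $B_0$ cancel in the ratio $F_+/F_-$, and (7.2) gives

$$\log\frac{F_+(x)}{F_-(x)}=\theta_0+2d\sum_{j=1}^{J-1}\Big(\sum_l\beta_l\rho_l^j\Big)\cos(jx)+o(d).$$

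Consequently $e^{dg+\theta_0}F_-/F_+=\exp\{dG+o(d)\}$, where

$$G(x)=g_{J-1}(x)+2\sum_{j=1}^{J-1}\Big(\frac1j-\sum_l\beta_l\rho_l^j\Big)\cos(jx).$$

By (7.1) and Parseval's identity, $\|G\|_2^2\le C/J$. The function $G$ has only a logarithmic singularity, so dominated convergence yields

$$\lim_{n\to\infty}\sqrt n\,\big\|e^{dg+\theta_0}F_--F_+\big\|_2=\kappa\sqrt J\,\|G\|_2\le C\kappa.$$

Choose $\kappa$ small. By Lemma 2.1(i), for every large $n$ there is an $N$ such that $\|P_{f_0^N}-P_{f_1^N}\|\le\frac12$. Inequality (2.3) then gives $n\mathcal R_n(\mathcal S(s))\ge\kappa^22^k/16$. □
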